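# The Price of One-Bit Feedback in Online Conformal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner repeatedly outputs a prediction set and is told only whether it contained the label. It must reach coverage $\phi$ on every sequence. On i.i.d. sequences, its sets should be nearly as small as those of the best policy over a given family. Gollapudi, Kollias, Munagala and Sinop obtained regret $\widetilde O(T^{2/3})$ for score thresholds and $\widetilde O(T^{3/4})$ for intervals, whereas seeing the label allows $\widetilde O(\sqrt T)$. We determine when such a gap is necessary. For thresholds and intervals, one bit suffices for $\widetilde O(\sqrt T)$ regret, although every learner that outputs only intervals suffers $\Omega(T^{2/3})$. In dimension $d\ge2$, the minimax exponent is $(2d-1)/(3d-1)$ for boxes and $d/(d+1)$ for balls and ellipsoids. For arbitrary families and worst-case volume measures we prove a dichotomy: the regret is $\widetilde O(\sqrt T)$ if the family avoids two combinatorial patterns, and $\Omega(T^{2/3})$ otherwise. Our algorithms explore by changing the correlations within a random set while preserving its inclusion probabilities.

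## 1 Introduction

A system that outputs a shortlist or a prediction region often learns only whether the output was adequate. Gollapudi et al. [9] studied this problem under the name *conformal selection*, and asked for two guarantees. *Adversarial validity* requires the success rate to track a target $\phi$ on every sequence. *Stochastic efficiency* requires small regret in cost on i.i.d. inputs, against the best randomized policy that is valid in expectation.

Their method treats each candidate set as a bandit arm, and its regret is polynomially larger than with richer feedback. We ask how much of this loss is forced by the feedback. The answer depends on the geometry of the candidate sets.

**Validity notion.** Let $Y_t$ indicate success in round $t$. We call a policy *valid* if, for every input sequence and every outcome of its coins,
$$0\le \sum_{u\le t}(Y_u-\phi)\le \sqrt T+2\qquad\text{for all }t\le T. \tag{1}$$
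This gives the $O(\sqrt T)$ deviation on all windows required in [9]. It also forbids a coverage deficit at any time.

**Algorithmic Idea.** The expected cost and coverage of a random set depend only on the probability with which it includes each label. The information it returns depends on its whole law.

Suppose thresholds $\tau_0<\dots<\tau_m$ are all nearly optimal. Choosing between $[0,\tau_0]$ and $[0,\tau_m]$ by a fair coin includes each intermediate label with probability $1/2$, and reveals nothing about the intermediate thresholds. We keep these probabilities but correlate the labels differently. The resulting bit estimates the coverage of all the thresholds at once, with variance polylogarithmic in $m$. We call this *recoupling*.

### 1.1 Our Contributions

**Optimal rates for standard families.** We prove upper and lower bounds that match up to logarithmic factors. With full feedback, every family below admits regret $\widetilde O(\sqrt T)$.

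| Benchmark family | Bound in [9] | Minimax regret with one bit |
|---|---|---|
| Score thresholds | $\widetilde O(T^{2/3})$ | $\widetilde\Theta(T^{1/2})$ |
| Intervals | $\widetilde O(T^{3/4})$ | $\widetilde\Theta(T^{1/2})$ |
| Axis-parallel boxes in $[0,1]^d$ | – | $\widetilde\Theta(T^{(2d-1)/(3d-1)})$ |
| Unions of $k\ge2$ intervals or boxes | – | $\widetilde\Theta(T^{2/3})$ |
| Balls or ellipsoids in $[0,1]^d$, $d\ge2$ | – | $\widetilde\Theta(T^{d/(d+1)})$ |

**Leaving the family is necessary.** Our policies output sets outside the benchmark family. Any policy confined to intervals has regret $\Omega(T^{2/3})$. Thus the threshold bound of [9] is essentially optimal for the actions allowed there.

**A dichotomy for all families.** We identify exactly which families allow $\widetilde O(\sqrt T)$ regret for every volume measure on a finite label space. The obstruction is a large collection of sets that share a point while each has a point of its own, or the complementary pattern.

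### 1.2 Related Work

Pathwise validity goes back to Adaptive Conformal Inference (ACI) [8]. We take from [9] the idea of enforcing it by playing the full and empty sets. Efficiency has been studied with full feedback [18], semi-bandit feedback [7], and separate label queries [16]. Liu [13] studies the cost of forbidding deficits when scores are observed. Gao et al. [6] leave the benchmark family for computational reasons.

Our dyadic sketch adapts a standard tool from local privacy [3, 4]. Limits of threshold and interval queries in estimation appear in [12, 15]. In those problems all queries have the same price. Here a query is also a prediction, and the main difficulty is to make informative queries nearly optimal predictions.

Our obstruction is a variant of the star number of Hanneke and Yang [10]. The first step of Lemma 3 is a dual form of their bound on disagreement regions. The covering estimate for boxes is in the spirit of Solyanik [17], and the lower bound for interval-valued policies follows the pricing construction of [11]. The exponents $1/2$ and $2/3$ also occur in the classification of finite partial-monitoring games [2]. Its constants depend on the size of the game, so it does not give our bounds.

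## 2 Online Conformal Selection with One-Bit Feedback

### 2.1 The Model and Main Results

The label space $\mathcal X$ carries a probability measure $\nu$, called volume. In round $t$ the learner chooses any measurable $S_t\subseteq\mathcal X$, pays $\nu(S_t)$, and observes $Y_t=\mathbf 1\{y_t\in S_t\}$. For labels drawn i.i.d. from an arbitrary unknown law $P$, define
$$C^*=\inf\{\nu(x):P(x)\ge\phi\},\qquad \mathrm{Reg}=\mathbb E\sum_{t\le T}\nu(S_t)-TC^*.$$
Here $x$ ranges over finite mixtures of $\mathcal C\cup\{\emptyset,\mathcal X\}$, where $\mathcal C$ is the benchmark family, and $\nu,P$ are extended linearly. We treat $\phi\in(0,1)$, $d$ and $k$ as constants.

In the *hidden-cost* variant the learner pays and observes $\nu_t(S_t)$, for an unseen probability measure $\nu_t$. The pairs $(y_t,\nu_t)$ are i.i.d. and $\nu=\mathbb E\nu_t$. This covers classification with a score function. There $y_t$ is the score of the true label, $\nu_t$ is the empirical law of all labels' scores, and the output consists of the labels with scores in $S_t$.

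**Theorem 1.** *For Lebesgue volume, the minimax regret of valid policies is as stated in the table. The upper bound for thresholds also holds with hidden costs, provided $\tau\mapsto\nu([0,\tau])$ is Lipschitz with a known constant.*

**Theorem 2.** *Against thresholds or intervals on $[0,1]$, every valid policy that outputs only intervals has worst-case regret $\Omega(T^{2/3})$.*

Sets $C_1,\dots,C_m$ form a *star* of size $m$ if each contains a point that lies in none of the others. The star is *pinned* if the sets have a common point. A *(pinned) co-star* is a collection whose complements form a (pinned) star.

**Theorem 3.** *Let $|\mathcal X|=n$, and let $s\ge1$ be the largest size of a pinned star or pinned co-star in $\mathcal C$.*

1. *For every $\nu$, some valid policy has regret at most $c(s)\sqrt T\,\mathrm{polylog}(nT)$.*
2. *If $s$ and $T$ exceed a constant, there is a $\nu$ for which every valid policy has worst-case regret $\Omega(\min\{\sqrt{sT},T^{2/3}\})$.*

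For a family on an infinite space, Theorem 3 applies to its traces on finite subsets. If $s$ is finite, all traces have regret $\widetilde O(\sqrt T)$. Otherwise the proof gives regret $\Omega(T^{2/3})$ on just $O(T^{1/3})$ points. Intervals and the subtrees of a label taxonomy both have $s\le2$.

### 2.2 The Boundary-Stabilized Elimination Algorithm

Put $\Lambda=1/(1-\phi)$, and define the convex function
$$G(x)=\nu(x)+\Lambda(\phi-P(x))_+ .$$

**Designs.** Let $p$ be a finitely supported distribution on sets, with marginals $q(y)=\sum_Cp_C\mathbf 1_C(y)$. An *$\epsilon$-design* for $p$ is a random set $S$ together with random functions $H_C$, one for each $C$ in the support, such that:

- $\Pr[y\in S]\ge q(y)-\epsilon$ for all $y$, and $\mathbb E\nu(S)\le\nu(p)+\epsilon$;
- each $H_C$ is constant on $S$ and constant off $S$;
- $\mathbb EH_C=\mathbf 1_{C'}$ pointwise, for some set $C'\supseteq C$.

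Thus $H_C(y_t)$ and $\int H_C\,d\nu_t$ can be computed from the feedback, and are unbiased for $P(C')$ and $\nu(C')$. With known costs, take $\nu_t=\nu$. The *variance* and *range* of the design are
$$V(y)=\sum_Cp_C\,\mathbb EH_C(y)^2\qquad\text{and}\qquad\sum_Cp_CR_C,$$
where $R_C$ is a deterministic bound on $|H_C|$. The design is *exact* if $\Pr[y\in S]=q(y)$ and $C'=C$. Only Section 3.2.3 uses $C'\ne C$.

An *$\epsilon$-cover* of $\mathcal C$ is a finite family that includes $\emptyset$, $\mathcal X$, and for each $C\in\mathcal C$ a superset of volume at most $\nu(C)+\epsilon$. Given a cover of size at most $N$, put $J=\lceil\log_2(2N^2T^2)\rceil$. All distributions $p$ below have nonzero weights at least $2^{-J}$.

A family $\mathcal K$ is *$(\epsilon,V,R)$-explorable*, where $V\ge1$, if every such $p$ on $\mathcal K$ has an $\epsilon$-design with variance at most $V$ everywhere and range at most $R$. We also require each $C'$ to lie in some $C^+\in\mathcal K$ with $\nu(C^+)\le\nu(C)+\epsilon$. For a mixture $x$, define $x'$ and $x^+$ by replacing each $C$ with $C'$ and $C^+$. Then
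$$G(x')\le G(x)+\epsilon,\qquad G(x^+)\le G(x')+\epsilon. \tag{2}$$

**Boundary rule.** Let $Z_t=\sum_{u\le t}(Y_u-\phi)$. If $Z_{t-1}<1$, play $\mathcal X$. If $Z_{t-1}>\sqrt T+1$, play $\emptyset$. Otherwise call the following learner, a form of successive elimination [5].

**Learner.** Start with the list of all mixtures of two cover sets whose weights are multiples of $1/T$. Let $\ell=\ln(40N^2T^3)$. In phase $j=0,1,\dots$, put $\Delta=2^{-j}$, mark all candidates unresolved, and proceed as follows.

1. **Sample.** Let $p$ be the average of the unresolved candidates. Play $n_j=\lceil576\ell(V/\Delta^2+R/\Delta)\rceil$ independent draws from its design.
2. **Estimate.** For each $C$, average the estimates of $P(C')$ and of $\nu(C')$. Give each average the radius $2\sqrt{\hat m\ell/n_j}+10R_C\ell/n_j$, where $\hat m$ is the corresponding empirical second moment. Let $b_C$ be the sum of the two radii.
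3. **Resolve.** Resolve each unresolved $x$ with $\sum_Cx_Cb_C\le\Delta$. Record $x^+$ and the plug-in estimate $\hat G(x)$ of $G(x')$. Return to Step 1 if any candidate is unresolved.
4. **Eliminate.** Keep the candidates with $\hat G(x)\le\min\hat G+2\Lambda\Delta$, and replace each by $x^+$.

### 2.3 Adversarial Conformal Validity

**Lemma 1.** *The policy is valid. On i.i.d. inputs, let $c_t$ and $r_t$ be the expected cost and success of a call, given the past. Then*
$$\mathrm{Reg}\le\mathbb E\sum_{\text{calls }t}\big(c_t+\Lambda(\phi-r_t)_+-C^*\big)+3\Lambda\sqrt T .$$

*Proof.* The state starts at $0$ and moves by at most $1$. It rises when below $1$ and falls when above $\sqrt T+1$. This gives (1).

Let $B=\sqrt T+1$ and $\Phi(z)=(B-z)_+^2$. Then $\Phi(0)\le4T$ and $\Phi(z+u)\le\Phi(z)-2(B-z)_+u+u^2$. The factor $(B-Z_{t-1})_+$ is at least $\sqrt T$ when the rule plays $\mathcal X$, zero when it plays $\emptyset$, and at most $\sqrt T$ on calls. If the rule plays $\mathcal X$ in $N_+$ rounds, summing the drift gives
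$$0\le5T-2\sqrt T(1-\phi)\mathbb EN_++2\sqrt T\,\mathbb E\sum_{\text{calls}}(\phi-r_t)_+ .$$
Solve for $\mathbb EN_+$, and note that the boundary rounds contribute at most $N_+$ to the regret. ∎

### 2.4 Stochastic Efficiency

**Theorem 4.** *If $\mathcal C$ has an $\epsilon$-cover of size at most $N$ inside an $(\epsilon,V,R)$-explorable family, then*
$$\mathrm{Reg}=O\big((\sqrt{VT}+R+\epsilon T)\log^3(NT)\big).$$

*Proof.* Whether a round is a call depends only on the past, so the learner sees i.i.d. inputs. Extend these if necessary and consider its first $T$ calls.

Take $n\ge2$ i.i.d. copies of a variable $X$ with $|X|\le R_C$. By the empirical Bernstein inequality [14], their mean is within $2\sqrt{\hat m\ell/n}+10R_C\ell/n$ of $\mathbb EX$, except with probability $4e^{-\ell}$. By the Chernoff bound, $\hat m\le2\mathbb EX^2+R_C^2\ell/n$, except with probability $e^{-\ell}$. There are at most $T$ batches, each involving at most $4N^2T$ sets. So all these bounds hold with probability at least $1-1/T$. Their failure contributes $O(1)$ regret, and we assume they hold.

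By Jensen's inequality, for both cost and coverage the $p$-average of the second moments is at most $V$. Hence
$$\sum_Cp_Cb_C\le6\sqrt{V\ell/n_j}+24R\ell/n_j\le\Delta/2 .$$
By Markov's inequality, each batch resolves at least half of the unresolved candidates. Phase $j$ therefore takes $T_j=O(\ell^2(4^jV+2^jR))$ calls. There are $O(\log T)$ phases, since $n_j\ge4^j$.

Every estimate satisfies $|\hat G(x)-G(x')|\le\Lambda\Delta$. So the minimizer of $G(x')$ survives, and every survivor is within $4\Lambda\Delta$ of it.

The linear program over the cover has an optimum supported on two sets. Rounding its weights toward the set of larger coverage gives an initial candidate with $G\le C^*+\epsilon+1/T$. By (2), the least value of $G$ on the list grows by at most $2\epsilon$ per phase. Thus every candidate in phase $j$ satisfies
$$G(x)-C^*\le1/T+(2j+1)\epsilon+8\Lambda2^{-j}.$$
By convexity so does $p$, and playing its design adds at most $2\Lambda\epsilon$. Finally,
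$$2^{-j}T_j\le\min\{2^{-j}T,\ O(\ell^2(2^jV+R))\}=O(\ell^2(\sqrt{VT}+R)).$$
Sum over the phases and apply Lemma 1. ∎

With full feedback one can play $S\sim p$ and use $H_C=\mathbf 1_C$. The same proof then gives $\widetilde O(\sqrt T)$ for every family in the table.

## 3 Exploration by Recoupling

### 3.1 Constructing Designs

A finite family has *width* $w$ if there is a finite dictionary of sets such that each point lies in at most $w$ dictionary sets, and each member is a disjoint union of at most $w$ of them. Dyadic blocks show that a chain of $N$ sets has width $O(\log 2N)$. Products of dyadic blocks show that boxes on an $n^d$ grid have width $O(\log^d 2n)$.

**Lemma 2 (Sketch).** *For a family of width $w$, there are a random set $Q$ and mean-zero random variables $\zeta_C$, with $|\zeta_C|\le2w^2$, such that for all $y$,*
$$\Pr[y\in Q]=\tfrac12,\qquad\mathbb E[\zeta_C\mathbf 1_Q(y)]=\mathbf 1_C(y).$$

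*Proof.* Give each dictionary set $A$ an independent uniform sign $\sigma_A$, and put $f(y)=\frac1w\sum_{A\ni y}\sigma_A$. Let $Q=\{y:\upsilon\le(1+f(y))/2\}$, with $\upsilon$ independent and uniform on $(0,1]$. Let $\zeta_C$ be $2w$ times the sum of the signs in the decomposition of $C$. The identities follow from the orthogonality of the signs. ∎

A label with marginal $2^{-j}$ can be handed to the sketch only about a $2^{-j}$ fraction of the time, which multiplies the variance by $2^j$. The next lemma shows that, without large stars, only about a $2^{-j}$ fraction of the sets need such labels.

**Lemma 3 (Recoupling).** *Let the support $\mathcal F$ of $p$ have width $w$ and no co-star larger than $s\ge1$. Suppose that either*

*(a) $\mathcal F$ has no star larger than $s$, or*

*(b) every subfamily of $\mathcal F$ has at most $s$ members that cover its union up to volume $s\epsilon$.*

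*Then $p$ has an $\epsilon$-design with $S\subseteq\bigcup\mathcal F$, $C'=C$ and $H_C=(1+h_C)\mathbf 1_S$. The scalars $h_C$ have mean zero, and both $\sum_Cp_C\mathbb Eh_C^2$ and $\sum_Cp_C\|h_C\|_\infty$ are $O(Jsw^4)$. In case (a) the design is exact and does not depend on $\nu$.*

*Proof.* Let $M=\{q>1/2\}$ and $r=\min(q,1-q)$. Then $r(y)$ is the mass of the sets that disagree with $M$ at $y$. The levels $D_j=\{2^{-j-1}<r\le2^{-j}\}$, for $1\le j\le J$, partition $\{r>0\}$.

**Step 1: Few sets disagree with $M$ on a level.** We construct $W\subseteq\bigcup\mathcal F\setminus M$ with $\nu(W)\le2Js\epsilon$, empty in case (a), such that
$$\mathcal F_j=\{C:\ C\triangle M\text{ meets }D_j\setminus W\}\quad\text{satisfies}\quad p(\mathcal F_j)\le9s2^{-j}. \tag{3}$$

Consider the sets that miss a point of $D_j\cap M$. Choose a smallest $Z\subseteq D_j\cap M$ such that each of them misses a point of $Z$. By minimality, each $z\in Z$ is the only point of $Z$ missed by some set. These sets form a co-star, so $|Z|\le s$. The sets under consideration therefore have mass at most $s2^{-j}$. In case (a), the symmetric argument handles the sets that meet $D=D_j\setminus M$.

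In case (b), call $C$ *light* if $\nu(C\cap D)\le\epsilon$, and *heavy* otherwise. Add to $W$ the part of $D$ covered by light sets. By (b), this part has volume at most $2s\epsilon$.

Now sample each heavy $C$ independently with probability $2^{j-1}p_C\le1/2$. For a sampled $C$, let $v_C$ be the volume covered by $C$ and by no other sampled set. By (b), after discarding at most $s$ sampled sets, the remaining $v_C$ sum to at most $s\epsilon$. Hence $\sum_C\min(\epsilon,v_C)\le2s\epsilon$.

Given that $C$ is sampled, each point of $C\cap D$ avoids all other sampled sets with probability at least $1/2$. Since $C$ is heavy, $\min(\epsilon,v_C)$ is at least $\epsilon$ times the fraction of $C\cap D$ that does so. Taking expectations gives $2^{j-1}p(\text{heavy})\,\epsilon/2\le2s\epsilon$. So the heavy sets have mass at most $8s2^{-j}$, which proves (3).

**Step 2: The random set.** For $j\ge1$, put $E_j=D_j\setminus W$ and $\pi_j=2^{-j-2}$. Put $E_0=W$, $\mathcal F_0=\mathcal F$ and $\pi_0=1/(4Js)$. Then $\Pi=\sum_{j\ge0}\pi_j\le1/2$. Apply Lemma 2 to $\mathcal F\cup\{M,W\}$, which has width $w+2$.

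With probability $\pi_j$, *probe* region $j$ by playing $S=(M\setminus E_j)\cup(Q\cap E_j)$. With the remaining probability, play $M\triangle\{y:\upsilon\le\rho(y)\}$, where $\upsilon$ is uniform on $(0,1]$ and
$$\rho=\frac{r-\frac12\sum_{j\ge1}\pi_j\mathbf 1_{E_j}}{1-\Pi}\in[0,1].$$
Then $\Pr[y\in S]=q(y)+\frac{\pi_0}2\mathbf 1_W(y)$, so the extra volume is at most $\epsilon$.

**Step 3: The estimates.** Let $\tilde h_C=(\zeta_C-\zeta_M)/\pi_j$ if region $j$ is probed and $C\in\mathcal F_j$. Let $\tilde h_C=0$ otherwise. The $\zeta$'s have mean zero, so
$$\mathbb E[\tilde h_C\mathbf 1_S]=\sum_{j:\,C\in\mathcal F_j}\mathbf 1_{E_j}(\mathbf 1_C-\mathbf 1_M)=\mathbf 1_C-\mathbf 1_M .$$
Define
$$h_C=\tilde h_C-\sum_{A\in\mathcal F}p_A\tilde h_A-\tfrac12\zeta_W\mathbf 1\{\text{region 0 is probed}\}.$$
Then $\mathbb Eh_C=0$ and $\mathbb E[h_C\mathbf 1_S(y)]=\mathbf 1_C(y)-\Pr[y\in S]$. Hence $\mathbb EH_C=\mathbf 1_C$. Both moment bounds follow from $\sum_jp(\mathcal F_j)/\pi_j\le40Js$. ∎

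**Lemma 4 (Gluing).** *Split the support of $p$ into groups. Suppose the conditional law on group $g$ has an $\epsilon$-design with variance $V_g(y)$ and range $R_g$. Then $p$ has an $\epsilon$-design with variance $\sum_gV_g(y)$ and range $\sum_gR_g$. It is exact if all the group designs are exact.*

*Proof.* Draw $g$ with probability $p(g)$ and play its design. Divide its estimates by $p(g)$, and set all other estimates to zero. ∎

A grouping has *overlap* $L$ if each point lies in the unions of at most $L$ groups.

**Corollary 1.** *Suppose a finite family has a grouping of overlap $L$ in which each group satisfies the hypotheses of Lemma 3. Then it has a $2\epsilon$-cover, with at most two more members, that is $(\epsilon,V,V/\epsilon)$-explorable for $V=O(LJsw^4)$.*

*Proof.* The volumes of the group unions sum to at most $L$. Pack the unions of volume below $\epsilon$ into bins, so that the volumes in each bin sum to at most $2\epsilon$ and, in all but one bin, to at least $\epsilon$. Replace each affected set by the union of its bin. Treat each bin, $\emptyset$ and $\mathcal X$ as a group of one set.

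There are now $O(L/\epsilon)$ groups, with overlap at most $L+1$. The hypotheses of Lemma 3 pass to subfamilies, and its variance vanishes outside the group's union. Apply Lemma 4. ∎

### 3.2 Instantiations: The Upper Bounds in Theorem 1

All covers below have size polynomial in $T$.

#### 3.2.1 Score Thresholds

By the Lipschitz assumption, a grid of $O(T)$ thresholds gives a $1/T$-cover. It is a chain, so Lemma 3(a) applies with $s=1$ and $w=O(\log T)$. The design does not use $\nu$, so the costs may be hidden. Theorem 4 gives regret $\widetilde O(\sqrt T)$.

#### 3.2.2 Intervals, Boxes and Their Unions

Round boxes outward to a dyadic grid with $\Theta(T)$ cells per side. Group them by the smallest product of dyadic blocks that contains them. The overlap is $O(\log^dT)$. In each coordinate, a box either crosses the midpoint of its block or occupies a block of one cell. So the boxes in a group share a point $a$.

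The intersection of finitely many boxes is the intersection of at most $2d$ of them. Hence co-stars have size at most $2d$.

To check condition (b), take a subfamily of a group and an orthant at $a$. In coordinates for this orthant, each box is $\prod_i[0,u_i]$ up to a null set. Let $m=\lceil\epsilon^{-1/d}\rceil$. For each value of $(\lfloor mu_1\rfloor,\dots,\lfloor mu_{d-1}\rfloor)$, keep one box with the largest $u_d$.

If $z$ lies in the union and $z_i\ge1/m$ for all $i<d$, then $z-(1/m,\dots,1/m,0)$ lies in a kept box. Translation preserves volume, so the kept boxes miss at most $(d-1)/m$ of the union. Over all orthants we keep $O(m^{d-1})$ boxes and miss volume $O(1/m)$. Thus (b) holds with $s=O(\epsilon^{-1+1/d})$.

Since $\sqrt{sT}\le s/\epsilon+\epsilon T$, Corollary 1 and Theorem 4 give regret $\widetilde O(\epsilon^{-2+1/d}+\epsilon T)$. The choice $\epsilon=T^{-d/(3d-1)}$ gives $\widetilde O(T^{(2d-1)/(3d-1)})$. Intervals are the case $d=1$.

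A union of $k$ grid boxes is a disjoint union of at most $(2k)^d$ grid boxes, so these unions also have polylogarithmic width. With probability $\epsilon$, play $Q$ and set $H_C=\zeta_C\mathbf 1_Q/\epsilon$. Otherwise play $S\sim p$ and set $H_C=0$. This design has $V,R=\widetilde O(1/\epsilon)$, and $\epsilon=T^{-1/3}$ gives $\widetilde O(T^{2/3})$.

#### 3.2.3 Balls and Ellipsoids

**Lemma 5.** *For $d\ge2$, the closed convex subsets of $[0,1]^d$ of volume at least $\epsilon$, together with $\emptyset$, are $(O(\epsilon),\ J^{O(1)}\epsilon^{1-d},\ J^{O(1)}\epsilon^{-d})$-explorable.*

*Proof.* Give $\emptyset$ its own group. Write $C_r$ for the closed $r$-neighborhood of $C$ in $\mathbb R^d$.

**Grouping.** Repeatedly choose a point $a$ that maximizes the mass of the remaining sets with $a\in C_\epsilon$, and remove those sets as a group. Each step removes at least an $\epsilon$ fraction of the remaining mass, so there are $O(J/\epsilon)$ groups.

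Fix $z$, and let $\rho_g$ be the remaining mass with $z\in C_\epsilon$ before step $g$. The greedy choice gives $p(g)\ge\rho_g$. Using $1-u\le\ln(1/u)$ for all but the last term,
$$\sum_g\Pr[z\in C_\epsilon\mid g]\le\sum_{g:\rho_g>0}\frac{\rho_g-\rho_{g+1}}{\rho_g}\le J+1. \tag{4}$$

**One group.** Partition $\mathbb R^d$ into $K=O(\epsilon^{1-d})$ cones with apex $a$, so that unit directions within a cone are at distance at most $\epsilon$. Define $C'$ in each cone $\Gamma$ by
$$C'\cap\Gamma=\Big\{y\in\mathcal X\cap\Gamma:\ |y-a|\le\max_{z\in C_\epsilon\cap\overline\Gamma}|z-a|\Big\}.$$
The segment from $a$ to a maximizer lies in $C_\epsilon$. Hence $C\subseteq C'\subseteq C^+:=C_{c\epsilon}\cap\mathcal X$, with $c=\sqrt d+2$. Steiner's formula gives $\nu(C^+)\le\nu(C)+O(\epsilon)$.

In each cone, the sets $C'\cap\Gamma$ form a chain of width $O(J)$. Apply Lemma 3(a) independently in the cones, obtaining $S_\Gamma$ and $h_{C,\Gamma}$. Put
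$$S=\bigcup_\Gamma S_\Gamma,\qquad H_C=\Big(1+\sum_\Gamma h_{C,\Gamma}\Big)\mathbf 1_S .$$
For a point $y$, the terms from cones not containing $y$ have mean zero. They are independent of each other and of everything in the cone of $y$. Therefore $\mathbb EH_C=\mathbf 1_{C'}$ and
$$V_g(y)\le J^{O(1)}\big(1+K\Pr[y\in C'\mid g]\big),\qquad R_g\le J^{O(1)}K .$$
The marginals of $S$ are those of $C'$, so this is an $O(\epsilon)$-design.

**Gluing.** If $y\in C'$, then $C_\epsilon$ contains a ball of radius $\epsilon$ inside the ball of radius $(c+1)\epsilon$ around $y$. Averaging (4) over the larger ball gives $\sum_g\Pr[y\in C'\mid g]=O(J)$. Lemma 4 now gives variance $J^{O(1)}(1/\epsilon+K)$ and range $J^{O(1)}K/\epsilon$. ∎

An ellipsoid in the cube is an affine image of the unit ball. Round the coefficients of the map to multiples of $\epsilon$, take an $O(\epsilon)$-neighborhood, and intersect with the cube. Enlarge the result to a convex set of volume $\epsilon$ if it is smaller. This gives an $O(\epsilon)$-cover of size $\epsilon^{-O(1)}$. Theorem 4 with $\epsilon=T^{-1/(d+1)}$ gives $\widetilde O(T^{d/(d+1)})$.

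### 3.3 Arbitrary Families: Proof of Theorem 3(1)

We use the following theorem of Atminas [1, Theorem 2.1], restated for incidence graphs.

> For each $s$ there is $u(s)$ with the following property. If a family on a finite set has no star or co-star larger than $s$, then the family and the ground set can each be split into at most $u(s)$ parts, so that each part of the family traces a chain on each part of the ground set.

Combining the dictionaries of these chains shows that such a family has width $O(u(s)\log 2n)$.

**Lemma 6.** *A family of nonempty sets on $n$ points with no pinned star larger than $s$ has a grouping of overlap $O(s\log 2n)$ in which each group has a common point.*

*Proof.* We use backwards analysis. Order the points randomly as $a_1,\dots,a_n$, and group the sets by their first point. Fix $y$, and let $I_i$ indicate that $y$ lies in the union of group $i$.

Condition on $a_{i+1},\dots,a_n$. This determines $I_{i+1},\dots,I_n$ and the set $A=\{a_1,\dots,a_i\}$. We have $I_i=1$ exactly when some $C\ni y$ has $C\cap A=\{a_i\}$. At most $s$ points of $A$ have such a witness, since the witnesses form a star pinned at $y$. So $I_i=1$ with conditional probability at most $s/i$.

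It follows that $\mathbb E\,2^{\sum_iI_i}\le\prod_i(1+s/i)\le(en)^s$. Markov's inequality and a union bound over $y$ finish the proof. ∎

A shattered set of size $s+2$ would give a pinned star of size $s+1$. So $\log|\mathcal C|=O(s\log2n)$ by Sauer's lemma. Set $\emptyset$ and $\mathcal X$ aside, put $\epsilon=T^{-1/2}$, and apply Lemma 6 with overlap $L=O(s\log2n)$. Every star within a group is pinned, and so has size at most $s$.

**Case 1: Groups whose union is not $\mathcal X$.** Their co-stars are pinned as well. By Atminas's theorem, Corollary 1 applies to these groups, with variance $\widetilde O(1)$ and range $\widetilde O(1/\epsilon)$.

**Case 2: Groups whose union is $\mathcal X$.** There are at most $L$ of these. In each one, apply Lemma 6 to the complements. Every resulting subgroup has a common point and a commonly missed point. So its stars and co-stars have size at most $s$.

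If the complements in a subgroup have a union of volume below $\epsilon$, replace the sets of that subgroup by $\mathcal X$. At most $L/\epsilon$ subgroups remain. Lemmas 3(a) and 4 give an exact design $(S,H)$ for the complements, with variance $\widetilde O(1)$ and range $\widetilde O(1/\epsilon)$. Then $(\mathcal X\setminus S,\,1-H)$ is an exact design for the original sets, with the same bounds.

Gluing the two cases gives an $(\epsilon,\widetilde O(1),\widetilde O(1/\epsilon))$-explorable $2\epsilon$-cover. Theorem 4 completes the proof. ∎

## 4 Lower Bounds

The $\Omega(\sqrt T)$ bound in Theorem 1 holds even when $P$ is known. Let $P=\phi\delta_0+(1-\phi)\nu$, so that $C^*=0$. A valid policy must cover at least $(\phi T-\#\{t:y_t=0\})_+$ nonzero labels, which is $\Omega(\sqrt T)$ in expectation. The expected number it covers is $(1-\phi)\,\mathbb E\sum_t\nu(S_t)$.

The remaining bounds need much less than (1). They hold whenever the expected final coverage deficit is a sufficiently small multiple of the claimed regret. In particular, those with exponent above $1/2$ hold under the validity notion of [9].

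Write $\mathrm{kl}$ for Bernoulli relative entropy. We use the standard inequality
$$\mathrm{kl}(a,b)\le(a-b)^2\Big(\frac1b+\frac1{1-b}\Big). \tag{5}$$

**Lemma 7.** *Let $P_0$ be a law, and let $P_z$ be laws with a random index $z$ and benchmarks $C_z^*$. Suppose that $\lambda,\kappa,\epsilon,\iota>0$ and functions $\gamma(S)\ge0$, $u_z(S)\in[0,1]$ satisfy, for every allowed set $S$:*

1. $\nu(S)+\lambda(\phi-P_z(S))-C_z^*\ge\gamma(S)+\epsilon(\kappa-u_z(S))$;
2. $\operatorname{avg}_z u_z(S)\le\frac\kappa8(1+\gamma(S)/\epsilon)$;
3. $\operatorname{avg}_z\mathrm{kl}(P_0(S),P_z(S))\le\iota(1+\gamma(S)/\epsilon)$.

*If $\iota T\le\kappa^2/16$, then every policy with $\mathbb E_{P_z}\sum_tY_t\ge\phi T-D$ for all $z$ has regret at least $\kappa\epsilon T/2-\lambda D$ under some $P_z$.*

*Proof.* Let $\tau\le T$ be the last time at which $\sum_{t\le\tau}\gamma(S_t)\le\epsilon T$. Put $N_z=\sum_{t\le\tau}u_z(S_t)\in[0,T]$. The right side of condition 1 sums over all rounds to at least $\epsilon(\kappa T-N_z)$. This is immediate if $\tau=T$. Otherwise it follows from $\sum_t\gamma(S_t)>\epsilon T\ge\epsilon\sum_tu_z(S_t)$.

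Condition 2 gives $\operatorname{avg}_z\mathbb E_{P_0}N_z\le\kappa T/4$. The event $\{t\le\tau\}$ is determined before $Y_t$ is seen. By the chain rule and condition 3, the laws of the coins and feedback up to time $\tau$ have average relative entropy at most $2\iota T$. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_z\mathbb E_{P_z}N_z\le\kappa T/4+T\sqrt{\iota T}\le\kappa T/2 .$$
The left side of condition 1 sums in expectation to at most the regret plus $\lambda D$. ∎

### 4.1 Pinned Stars Force Costly Exploration

**Lemma 8.** *Let $C_1,\dots,C_m\in\mathcal C$, with $m\ge50$, have equal volumes and a common point $a$ of volume zero. Let their union $U$ have volume at most $\phi/16$. Let $A_1,\dots,A_m\subseteq U\setminus\{a\}$ be disjoint sets of volume $\epsilon$, with union $A$. Suppose that $C_i\cap A=A_i$ for all $i$, or that $C_i\cap A=A\setminus A_i$ for all $i$.*

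*If $\epsilon^2T\le cm$ for a small constant $c=c(\phi)$, then every valid policy has worst-case regret $\Omega(\epsilon T)$.*

*Proof.* In the first case put $\sigma=1$ and $F(S)=A\cap S$. In the second put $\sigma=-1$ and $F(S)=A\setminus S$. Let $\rho$ equal $1/2$ off $U$, $1$ on $U\setminus A$, and $1-\sigma/2$ on $A$. Define
$$P_0=\alpha\delta_a+\beta\rho\,\nu,\qquad P_i=P_0+\xi_i,\qquad\xi_i=\sigma\beta(\mathbf 1_{A_i}-\mathbf 1_A/m)\,\nu .$$
The total mass is $\alpha+\beta b_1$, with $b_1\in[1/2,1]$. Also $P_i(C_i)=\alpha+\beta b_2$, where $b_2\in[0,\phi/8]$ does not depend on $i$. Choose
$$\beta=\frac{1-\phi}{b_1-b_2}\in[1-\phi,3],\qquad\alpha=\phi-\beta b_2\ge\phi/2 .$$
Then these are probability measures, $P_i\ge P_0/3$, and $P_i(C_i)=\phi$. In particular $C_i^*\le\nu(C_i)$.

Apply Lemma 7 with $i$ uniform, $\lambda=1/\beta$, $\kappa=3/8$, $u_i(S)=\nu(F(S)\cap A_i)/\epsilon$, and
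$$\gamma(S)=\tfrac\alpha\beta\mathbf 1\{a\notin S\}+\tfrac12\nu(S\setminus U)+\tfrac12\nu(F(S)).$$
Up to an additive constant,
$$\nu(S)-\lambda P_i(S)=\gamma(S)-\epsilon u_i(S)+\nu(F(S))/m .$$
At $S=C_i$ the right side is $-\epsilon/2+\epsilon/m$. Subtracting this value gives condition 1. Condition 2 holds because $\operatorname{avg}_iu_i(S)\le2\gamma(S)/(m\epsilon)$ and $m\ge50$.

For condition 3, note that $\operatorname{avg}_i\xi_i(S)^2$ is $\beta^2$ times the variance of the numbers $\nu(S\cap A_i)\in[0,\epsilon]$. So (5) gives
$$\operatorname{avg}_i\mathrm{kl}(P_0(S),P_i(S))\le\frac{3\beta^2\epsilon}m\min\{\nu(A\cap S),\nu(A\setminus S)\}\Big(\frac1{P_0(S)}+\frac1{1-P_0(S)}\Big),$$
where the right side is read as zero if the minimum vanishes. Since $P_0\ge\beta\nu/2$, this is always $O(\epsilon/m)$. If $a\in S$ and $\nu(S\setminus U)\le1/2$, both denominators are bounded below, and the bound is $O(\epsilon\gamma(S)/m)$. For all other $S$, $\gamma(S)$ is bounded below. So condition 3 holds with $\iota=O(\epsilon^2/m)$. ∎

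**Boxes, $d\ge2$.** Fix $b$ with $(be)^d=\phi/16$. For each $v\in\{-r,\dots,r\}^d$ with $\sum_jv_j=0$, let
$$C_v=\prod_j[0,be^{v_j/r}],\qquad A_v=\prod_j(be^{(v_j-1)/r},be^{v_j/r}].$$
These $m=\Theta(r^{d-1})$ boxes have equal volumes and contain the origin. Any other index $v'$ has some $v'_j\le v_j-1$, so $C_{v'}$ misses $A_v$. Each $A_v$ has the same volume $\epsilon=\Theta(r^{-d})$. Taking $r$ to be a large constant times $T^{1/(3d-1)}$ gives $\Omega(T^{(2d-1)/(3d-1)})$.

**Unions of boxes.** Let $C_i$ be a fixed small box together with the $i$-th of $m=\lfloor T^{1/3}\rfloor$ disjoint slabs outside it. Give each slab volume a small constant times $T^{-1/3}$. This gives $\Omega(T^{2/3})$.

**Proof of Theorem 3(2).** Let $m=\min\{s-1,\lfloor T^{1/3}\rfloor\}$, and let $\epsilon$ be a small constant times $\sqrt{m/T}$. Take a pinned star or co-star of size $m+1$, and let $z_i$ be a point at which its $i$-th set differs from all the others. We use the first $m$ sets, and give each $A_i=\{z_i\}$, $i\le m$, volume $\epsilon$.

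For a star, let $a$ be the common point and put the remaining volume on $z_{m+1}$. For a co-star, let $a=z_{m+1}$ and put the remaining volume on the commonly missed point. Lemma 8 gives regret $\Omega(\sqrt{mT})$. ∎

### 4.2 Balls and Ellipsoids

Here the difficulty is different: no set correlates well with many translates of a thin spherical shell.

Let $\mathbb B$ be the ball of radius $1/8$ at the origin, and let $\mathsf T$ be translation by a small $h>0$ along the first axis. Define
$$\xi=4^{-d}(2I-\mathsf T-\mathsf T^{-1})^d\,\mathbf 1_{\mathbb B}.$$
Then $|\xi|\le1$, $\int\xi=0$, and $\xi$ is supported within distance $dh$ of the sphere. Moreover,
$$\int_{\mathbb B}\xi=4^{-d}\|(I-\mathsf T)^d\mathbf 1_{\mathbb B}\|_2^2=\Omega(h).$$
Indeed, $(I-\mathsf T)^d\mathbf 1_{\mathbb B}$ equals $1$ on the initial length $h$ of every longer chord parallel to the first axis. Hence $\epsilon:=\|\xi\|_1/2=\Theta(h)$.

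The Fourier transform of $\xi$ is $\sin^{2d}(\pi h\omega_1)\,\widehat{\mathbf 1_{\mathbb B}}(\omega)$. The classical decay $|\widehat{\mathbf 1_{\mathbb B}}(\omega)|=O(|\omega|^{-(d+1)/2})$ therefore gives $\|\hat\xi\|_\infty^2=O(h^{d+1})$.

Let $P_0=\nu$, and let $P_z$ have density $1+\xi(\cdot-z)/2$, with $z$ uniform on $[1/4,3/4]^d$. Plancherel's identity, applied to $S$ and to its complement in the cube, gives
$$\operatorname{avg}_z(P_z(S)-\nu(S))^2=O(h^{d+1})\min\{\nu(S),1-\nu(S)\}. \tag{6}$$

Put weight $\min(\phi,1-\phi)$ on $z+\mathbb B$, and divide the rest between $\emptyset$ and $\mathcal X$ so that the coverage is exactly $\phi$. This mixture shows that $C_z^*\le\phi-\kappa\epsilon$ for a constant $\kappa>0$. So condition 1 of Lemma 7 holds with $\lambda=1$, $\gamma=0$ and $u_z(S)=|P_z(S)-\nu(S)|/\epsilon$.

By (6), $\operatorname{avg}_zu_z(S)=O(h^{(d-1)/2})$, which gives condition 2 for $d\ge2$ and small $h$. Since $P_z\ge\nu/2$, (5) and (6) give condition 3 with $\iota=O(h^{d+1})$. Taking $h$ to be a small constant times $T^{-1/(d+1)}$ gives $\Omega(T^{d/(d+1)})$. This completes the proof of Theorem 1. ∎

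### 4.3 Failure of Interval-Valued Policies: Proof of Theorem 2

Let $\beta=1-\phi/2$ and $P_0=\frac\phi2\delta_0+\beta\nu$. Divide $[1/4,3/4]$ into $m$ blocks of length $2\epsilon=1/(2m)$. Obtain $P_i$ by raising the density by $\beta/2$ on the left half of block $i$ and lowering it by $\beta/2$ on the right half.

Put weight $\theta=\min(\phi/2,1-\phi)$ on the threshold at the middle of block $i$. Divide the rest between $\{0\}$ and $[0,1]$ so that the coverage is exactly $\phi$. This gives $C_i^*\le\phi/(2\beta)-\theta\epsilon/2$.

For an interval $S$, let $u_i(S)$ indicate that $S$ has an endpoint in the interior of block $i$. Then $|P_i(S)-P_0(S)|\le\beta\epsilon u_i(S)/2$. So condition 1 of Lemma 7 holds with
$$\lambda=1/\beta,\qquad\kappa=\theta/2,\qquad\gamma(S)=\tfrac{\phi}{2\beta}\mathbf 1\{0\notin S\}.$$
At most two indices have $u_i(S)=1$, which gives condition 2 for large $m$.

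Only those indices contribute to condition 3. If $0\in S$, then $P_i(S)$ is bounded away from $0$ and $1$ for such an index, and its divergence is $O(\epsilon^2)$. If $0\notin S$, its divergence is at most $\mathrm{KL}(P_0\|P_i)=O(\epsilon)$, while $\gamma(S)$ is a positive constant. So $\iota=O(\epsilon^2/m)=O(\epsilon^3)$. Taking $\epsilon$ to be a small constant times $T^{-1/3}$ proves the theorem. ∎

## 5 Conclusion

Up to logarithmic factors, one bit is as useful as the label for thresholds and intervals. For boxes and balls in higher dimensions it is polynomially less useful, by the exponents in Theorem 1.

We have not optimized logarithmic factors, running time, or the dependence on $\phi$ and $s$. Our model also has one true label per round. When several options can succeed, as in the ride-sharing example of [9], coverage is no longer determined by the marginals. We leave open whether $\widetilde O(\sqrt T)$ regret against thresholds is possible there. Another question is how the regret for intervals depends on the number of components allowed in each prediction set.
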